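# Limiting Accuracy and Coverage of Kriging from Latin Hypercube Block Subsamples under Product Matérn Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract:** Latin hypercube block subsampling replaces one large Gaussian process fit by several small ones. We find the joint limit law of the resulting prediction errors for product Matérn covariances with known common smoothness $\nu$ on $[0,1]^d$, $d\ge2$. The test input is uniform, the number of subsamples is fixed, and the number $m$ of blocks per subsample tends to infinity. For $\nu<1$ and any data set without empty blocks, a block is worth exactly one observation, and errors from independent subsamples have limiting correlation $1/(2\nu+1)$. Averaging therefore reduces the mean squared error by a factor of at most $2\nu+1$. If the number of subsamples then grows, the two nominal 95% intervals of He and Hung have limiting coverage 99.44% and 99.93% under the exponential covariance. We construct intervals with the correct limiting coverage. They remain valid under maximum likelihood estimation over a compact parameter box if the data size is $e^{o(m)}$. We also show that signed combinations of different block sizes remove the limit on accuracy. For smoother processes, we obtain the limit law when each block holds one uniform point and, for noninteger $\nu$, when each block is observed entirely.

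*Key words and phrases:* Computer experiment; Fixed-domain asymptotics; Kriging; Latin hypercube design; Sub-bagging; Uncertainty quantification.

## 1. Introduction

A computer experiment is usually analyzed through an emulator, which predicts the output of the code at a new input and states how reliable the prediction is. The Gaussian process (GP) model does both, at a cost that is cubic in the number of runs. For a large experiment it is natural to fit the model to several small subsamples and combine the fits. Two questions then arise: how accurate is the combined predictor, and how often does its prediction interval cover the truth?

Zhao, Amemiya and Hung (2018) studied parameter estimation from subsamples formed by the blocks of a random Latin hypercube design (LHD). Applications and comparisons appear in Sun et al. (2019) and Rios and Lee (2026). He and Hung (2022) built two predictive distributions from these subsamples. Under increasing-domain asymptotics, they showed that the resulting variances are at least as large as the plug-in variance. This does not determine coverage, and their nominal 95% intervals covered 97.12% and 99.88% of the test outputs in an example. They left the choice of block size open. Other ways of combining kriging submodels are studied by Rullière et al. (2018) and Bachoc et al. (2017).

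Exact risk formulas for subsample ensembles are known in high-dimensional linear regression, where averaging acts like a ridge penalty (Sollich and Krogh (1996), LeJeune, Javadi and Baraniuk (2020), Patil, Du and Kuchibhotla (2023)). For a single GP fit, the related eigenvalue approximations are described by Sollich and Halees (2002). Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) justify such formulas for independent inputs under concentration assumptions on the features. These results do not cover block subsamples, whose inputs are dependent and clustered, and whose noiseless responses can reveal arbitrarily fine local detail.

In this paper we answer both questions on a fixed domain of dimension $d\ge2$, for covariances of product Matérn type and a uniform test input. The main result is the joint limit law of the errors from a fixed number of subsamples, as the partition becomes fine. For smoothness $\nu<1$, which includes the exponential covariance used by He and Hung, this law is the same for every data set without empty blocks. It gives the limiting coverage of their intervals, an exact correction, and the best block size for prediction. For fully observed blocks and noninteger $\nu>1$, certain mixed derivatives also carry information, and we determine their effect.

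The proof uses the leave-one-out resolvent argument of random matrix theory (Marčenko and Pastur (1967), Bai and Zhou (2008)). A counting argument for the relevant frequencies supplies the concentration that this method needs. The step specific to blocks shows that almost all of the variation within a block can be hidden inside an independent field of small variance.

Section 2 describes the model and the procedure. Section 3 states the results, and Section 4 evaluates them for common covariances. Section 5 concludes, and the appendices contain the proofs.

## 2. Model and subsampling procedure

### 2.1 Gaussian process models

Let $Y(x)=x^T\beta+Z(x)$ on $[0,1]^d$, with $d\ge2$ fixed. Here $Z$ is a centered stationary GP with covariance $\int e^{2\pi i\omega\cdot h}f(\omega)\,d\omega$. Put $\langle\omega\rangle=\prod_l\max(1,|\omega_l|)$ and $\alpha=2\nu+1$, where $\nu>0$. We assume throughout that, for some $c,C>0$,

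$$C^{-1}\le\langle\omega\rangle^{\alpha}f(\omega)\le C,\qquad \langle\omega\rangle^{\alpha}f(\omega)\to c\quad\text{as }\min_l|\omega_l|\to\infty. \tag{2.1}$$

This holds for the product Matérn family

$$f(\omega)=\sigma^2\prod_{l=1}^d C_\nu\,\theta_l^{-2\nu}\big(\theta_l^{-2}+4\pi^2\omega_l^2\big)^{-\nu-1/2}, \tag{2.2}$$

where $C_\nu$ normalizes each factor. The case $\nu=1/2$ is the exponential covariance $\sigma^2\exp(-\sum_l|h_l|/\theta_l)$. Condition (2.1) also holds for product power exponential covariances with common power $2\nu<2$. Until Theorem 4 the parameters are known, and we take $\beta=0$.

### 2.2 LHD-based block subsampling

For $u=1,\dots,U$, divide each axis into $m_u$ equal intervals, giving $m_u^d$ blocks. Select $m_u$ blocks using $d$ independent uniform permutations, so that each interval of each axis is used once. The selections are independent of one another and of $Z$. We keep $U$ fixed and let $m\to\infty$ with $m_u/m\to a_u\in(0,\infty)$. There are three settings, each with an associated integer $q$.

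**(A) Arbitrary data.** Here $\nu<1$ and $q=1$. The $n$ data sites form any deterministic set, possibly depending on $m$, that meets every block of each partition. A subsample consists of all sites in its selected blocks. This is the procedure of He and Hung (2022).

**(B) One run per block.** Here $\nu>0$ and $q=1$. A subsample consists of an independent uniform point in each selected block, as in McKay, Beckman and Conover (1979).

**(C) Saturated blocks.** Here $\nu$ is not an integer and $q=\lceil\nu\rceil$. The process is observed on the whole of each selected block.

### 2.3 Two predictive distributions

The test input $x$ is uniform on $[0,1]^d$ and independent of everything else. Let $\mu_u$ and $\sigma_u^2$ be the kriging mean and variance at $x$ from subsample $u$. Denote their averages over $u$ by $\bar\mu$ and $\bar\sigma^2$.

The *normal approximation* of He and Hung is $N(\bar\mu,\bar\sigma^2)$. Their *direct density prediction* is the mixture $U^{-1}\sum_uN(\mu_u,\sigma_u^2)$. For both we use the equal-tailed interval of nominal level $1-p$. Coverage refers to the joint distribution of $Z$, $x$ and the subsamples.

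## 3. Theoretical properties and comparisons

Define

$$A=\frac{\pi/\alpha}{\sin(\pi/\alpha)},\qquad R=\frac{(d-1)!\,m}{2^d(\log m)^{d-1}},\qquad v_m=c\,m\,(A/R)^{\alpha}.$$

Thus $v_m$ is a constant multiple of $m^{-2\nu}(\log m)^{\alpha(d-1)}$. It is the value suggested by the eigenvalue approximation for $m$ independent sites.

Let $\varphi(s)=|As|^{-\alpha}$ and $w(s)=(1,s,\dots,s^{q-1})^T$ for $s\in\mathbb R$. The constant $A$ is chosen so that

$$\frac12\int_{\mathbb R}\frac{b\varphi}{1+b\varphi}\,ds=b^{1/\alpha},\qquad b>0. \tag{3.1}$$

Appendix A shows that, for each $a>0$, a unique positive definite $q\times q$ matrix $t$ satisfies

$$t^{-1}=\frac12\int_{\mathbb R}\frac{\varphi\,ww^T}{1+a\varphi\,w^Ttw}\,ds. \tag{3.2}$$

Let $P_u=a_uw^Ttw$, where $t$ is the solution for $a=a_u$.

**Theorem 1.** *Assume (2.1), $d\ge2$, and one of (A), (B), (C). Given $x$ and the subsample sites, the vector $v_m^{-1/2}(Y(x)-\mu_u)_{u\le U}$ is centered normal. Its covariance matrix converges in probability to $\Sigma$, where*

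$$\Sigma_{uu}=\frac12\int\frac{\varphi\,ds}{1+\varphi P_u},\qquad \Sigma_{uu'}=\frac12\int\frac{\varphi\,ds}{(1+\varphi P_u)(1+\varphi P_{u'})}\quad(u\ne u'). \tag{3.3}$$

*In settings (A) and (B),*

$$\Sigma_{uu}=a_u^{1-\alpha},\qquad \Sigma_{uu'}=\frac{a_u-a_{u'}}{a_u^\alpha-a_{u'}^\alpha}, \tag{3.4}$$

*with the ratio read as $a_u^{1-\alpha}/\alpha$ when $a_u=a_{u'}$.*

In setting (A), the limit involves neither the number of sites in a block nor their positions. Keeping one site per block gives the same first-order accuracy as keeping them all.

This settles the choice of block size for prediction in that setting. Both the asymptotic error and the expected subsample size $n/m^{d-1}$ decrease with $m$, so the finest partition without empty blocks is best. Since $m^d\le n$, the mean squared error still cannot be of smaller order than $n^{-2\nu/d}$. Clusters may remain useful for estimating individual parameters (Zhu and Stein (2006)).

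When all $m_u=m$, write

$$\tau=\Sigma_{11},\qquad \rho=\Sigma_{12}/\Sigma_{11}\in(0,1),\qquad \kappa_U=\rho+(1-\rho)/U.$$

In settings (A) and (B), $\tau=1$ and $\rho=1/(2\nu+1)$. Let $\Phi$ be the standard normal distribution function and $\zeta=\Phi^{-1}(1-p/2)$.

**Theorem 2.** *Under the assumptions of Theorem 1, let all $m_u=m$ and $U\ge2$.*

*(i) The coverage of the normal approximation interval tends to $2\Phi(\zeta/\sqrt{\kappa_U})-1>1-p$.*

*(ii) The coverage of the direct density interval tends to*

$$P\Big\{\frac p2\le\frac1U\sum_{u=1}^U\Phi\big(\sqrt\rho\,N_0+\sqrt{1-\rho}\,N_u\big)\le1-\frac p2\Big\},$$

*where the $N_u$ are independent standard normal variables. As $U\to\infty$, this number tends to $2\Phi\big(\zeta\sqrt{(2-\rho)/\rho}\big)-1$.*

*(iii) Let $S^2=(U-1)^{-1}\sum_u(\mu_u-\bar\mu)^2$, and let $\zeta_{U-1}$ be the $1-p/2$ quantile of Student's distribution with $U-1$ degrees of freedom. Both intervals*

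$$\bar\mu\pm\zeta\,\bar\sigma\sqrt{\kappa_U}\qquad\text{and}\qquad\bar\mu\pm\zeta_{U-1}\,S\sqrt{\frac{\rho}{1-\rho}+\frac1U} \tag{3.5}$$

*have limiting coverage $1-p$.*

The second interval uses no kriging variance. In settings (A) and (B), its factor $\rho/(1-\rho)$ equals $1/(2\nu)$.

The next theorem shows that no pointwise aggregation rule improves on the average for subsamples of one block size, while a mixture of block sizes can do much better.

**Theorem 3.** *Under the assumptions of Theorem 1, consider mean squared errors conditional on $x$ and the subsample sites.*

*(i) Let all $m_u=m$. Every predictor that is a function of $\mu_1,\dots,\mu_U$, $x$ and the sites has mean squared error at least $\{\tau\kappa_U-o_P(1)\}v_m$. The average $\bar\mu$ attains this bound.*

*(ii) In settings (A) and (B), for every $\eta>0$ there are $U$, ratios $a_u\le1$ and constant weights such that the weighted sum of the $\mu_u$ has mean squared error at most $\{\eta+o_P(1)\}v_m$.*

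*(iii) In settings (A) and (B) with $\nu=1/2$, take $J$ subsamples at each of $k$ distinct ratios $a_1,\dots,a_k$. Give the average at ratio $a_j$ the weight*

$$b_j=\frac{a_j}{a_1+\dots+a_k}\prod_{l\ne j}\frac{a_j+a_l}{a_j-a_l}.$$

*The mean squared error divided by $v_m$ converges in probability to*

$$\frac1{2(a_1+\dots+a_k)}+\frac1J\sum_j\frac{b_j^2}{2a_j}.$$

For large $J$, the predictor in (iii) approaches the accuracy of a single fit to $2(a_1+\dots+a_k)m$ blocks. Its weights can be large, so we do not claim a computational saving.

Finally, we estimate the parameters separately on each subsample, as He and Hung do. For earlier fixed-domain work on prediction with estimated or misspecified covariances, see Stein (1999) and Putter and Young (2001).

**Theorem 4.** *Let $d\ge2$, and let $f$ be given by (2.2) with $\nu$ known. Assume (B), or assume (A) with $\log n=o(m)$. On each subsample, estimate $(\beta,\sigma^2,\theta)$ by maximum likelihood over a fixed compact box in $\mathbb R^d\times(0,\infty)^{d+1}$ that contains the true value. Then the plug-in means and variances satisfy*

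$$\hat\mu_u-\mu_u=o_P(v_m^{1/2}),\qquad \hat\sigma_u^2/\sigma_u^2\to1\quad\text{in probability}.$$

*Consequently, the normalized plug-in errors converge in law to $N(0,\Sigma)$, and Theorem 2 holds for the plug-in intervals.*

## 4. Examples

For the exponential covariance, $\rho=1/2$. At nominal level 95%, the normal approximation has limiting coverage 99.18% when $U=10$. As $U\to\infty$, its coverage tends to 99.44% and that of the direct density interval tends to 99.93%.

For $\nu=3/2$ with saturated blocks, $q=2$ and $A=\pi/(2\sqrt2)$. Take $a=1$, put $y=As$, and write $P=p_0+p_1y^2$ and $r=(p_1+2\sqrt{p_0})^{1/2}$. Equation (3.2) becomes

$$\frac1{p_0}=\frac1A\int_0^\infty\frac{dy}{y^4+P}=\frac{\sqrt2}{r\sqrt{p_0}},\qquad \frac1{p_1}=\frac1A\int_0^\infty\frac{y^2\,dy}{y^4+P}=\frac{\sqrt2}{r}.$$

The solution is $p_0=9/4$ and $p_1=3/2$, so $\tau=4/9$. Differentiating the second integral in $p_1$ gives $\Sigma_{12}=\sqrt2/(2r^3)=2/27$. A saturated block is therefore worth $(9/4)^{1/3}\approx1.31$ observations. In particular, the conclusion that a block is worth one observation fails at this smoothness.

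Table 1: Limits as $m\to\infty$ and then $U\to\infty$. The last two columns give interval widths relative to the calibrated width.

| Covariance and setting | $\tau$ | $\rho$ | Normal approximation | Direct density |
|---|---|---|---|---|
| Exponential, (A), (B) or (C) | 1 | 1/2 | 1.41 | 1.73 |
| Matérn 3/2, (B) | 1 | 1/4 | 2.00 | 2.65 |
| Matérn 3/2, (C) | 4/9 | 1/6 | 2.45 | 3.32 |
| Matérn 5/2, (B) | 1 | 1/6 | 2.45 | 3.32 |

## 5. Conclusion

In the three settings considered, a fixed fraction $\rho$ of the error variance is common to all subsamples, and averaging removes the rest. The normal approximation ignores this reduction. The direct density method adds the between-subsample variance as well. The intervals (3.5) correct both.

Several questions remain. We have not treated arbitrary block contents for $\nu\ge1$, unknown smoothness, a fixed test input, or $U$ growing with $m$. We also give no convergence rates. Some error bounds in the proof decay only logarithmically, so the numbers in Section 4 need not be accurate for small $m$.

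## Appendix A. Proof of Theorem 1

Variances and covariances are conditional on $x$ and the sites, and $E$ averages over these. We write $\|\cdot\|_F$ for the Hilbert–Schmidt norm. Constants do not depend on $m$. They may depend on the parameters $\varepsilon$ and $z$ introduced below unless we say otherwise. When only one subsample is involved, its index is dropped where possible.

### A.1 Decomposition of the process

Put $F=f/v_m$ and $s(\omega)=\omega_1\cdots\omega_d/R$. The set $\{\langle\omega\rangle\le y\}$ has volume asymptotic to $2^dy(\log y)^{d-1}/(d-1)!$. Hence $\{\langle\omega\rangle\le yR\}$ has volume $(y+o(1))m$, and the part where some coordinate is bounded has volume $o(m)$. By (2.1) and dominated convergence, for $\delta>0$ and $0\le j<q$,

$$\int_{\langle\omega\rangle>\delta R}s^{2j}F\,d\omega\to\int_\delta^\infty s^{2j}\varphi\,ds,\qquad \int\min(F,1/m)\,d\omega\le C. \tag{A.1}$$

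Fix a small $\varepsilon>0$. Let $\eta_\varepsilon$ and $\chi$ be smooth even functions with values in $[0,1]$. The function $\eta_\varepsilon$ has compact support in $\mathbb R\setminus\{0\}$ and equals one for $\varepsilon\le|s|\le1/\varepsilon$. The function $\chi$ equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Define

$$\varphi_\varepsilon=(1-2\varepsilon)\eta_\varepsilon^2\varphi,\qquad g(\omega)=\frac{\varphi_\varepsilon(s(\omega))}m\prod_l\{1-\chi(\omega_l/m^\varepsilon)\}^2,\qquad g_2=\varepsilon\min(F,1/m).$$

For large $m$ we have $g+g_2\le F$. We can therefore write $Z/\sqrt{v_m}=Z_0+Z_1+Z_2$, with independent stationary fields of spectral densities $F-g-g_2$, $g$ and $g_2$. By (A.1), $\operatorname{Var}Z_2(x)\le C\varepsilon$ with $C$ independent of $\varepsilon$.

For large $m$, on the support of $g$,

$$g\le C/m,\qquad m^\varepsilon\le|\omega_l|\le m^{1-\varepsilon},\qquad \textstyle\prod_l|\omega_l|\le CR\le m. \tag{A.2}$$

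This support has volume $O(m)$ and contains $O(m)$ integer points. Put $b_\varepsilon=(1-d\varepsilon)^{d-1}$. For $y>0$, the set $\{0<s\le y,\ \min_l|\omega_l|\ge m^\varepsilon\}$ has volume $(b_\varepsilon y/2+o(1))m$. Both $s$ and $mg$ vary by $o(1)$ on unit cubes meeting the support. Thus, for continuous $H$ with $H(0,\cdot)=0$,

$$\frac1m\sum_{k\in\mathbb Z^d}H\big(mg(k),s(k)\big)\to\frac{b_\varepsilon}2\int H(\varphi_\varepsilon(s),s)\,ds. \tag{A.3}$$

Choose an *anchor* $x_i$ in each selected block. In (A) it is a data site fixed in advance for that block. In (B) it is the sampled point, and in (C) it is an auxiliary uniform point. Let $D=\partial_1\cdots\partial_d/\{(2\pi)^dR\}$. The *anchor vector* of a field consists of its mean-square derivatives $D^j$, $0\le j<q$, at the anchors. The subsample determines the anchor vector of $Z$.

The operator $D^j$ has Fourier multiplier $i^{dj}s^j$. We complexify and drop the factors $i^{dj}$, which changes no prediction or prediction error.

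For $0\le z\le1$, consider the equation

$$t^{-1}=zI+\frac{b_\varepsilon}2\int\frac{\varphi_\varepsilon\,ww^T}{1+a\varphi_\varepsilon\,w^Ttw}\,ds. \tag{A.4}$$

We allow $\varepsilon=0$, with $\varphi_0=\varphi$. Rows and columns are indexed from zero.

**Lemma 1.** *Fix $a>0$. For sufficiently small $\varepsilon\ge0$, equation (A.4) has at most one positive definite solution. All solutions lie in a compact set of positive definite matrices that does not depend on $(\varepsilon,z)$.*

*Proof.* Denote the right side by $G(t)$. Suppose $t,t'$ are solutions and the least $\lambda$ with $t\preceq\lambda t'$ exceeds one. Then $G(t)\succeq G(\lambda t')\succ G(t')/\lambda$, so $t\prec\lambda t'$, a contradiction. By symmetry, $t=t'$.

Multiplying (A.4) by $t$ and taking the trace gives

$$\frac{b_\varepsilon}2\int\frac{a\varphi_\varepsilon w^Ttw}{1+a\varphi_\varepsilon w^Ttw}\,ds\le aq.$$

If $\|t\|\to\infty$, then along a subsequence $w^Ttw\to\infty$ almost everywhere. For small $\varepsilon$ this contradicts Fatou's lemma. Hence $t$ is bounded.

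Put $y=(t^{-1})_{00}$. The Cauchy–Schwarz inequality gives $w^Ttw\ge1/y$. By (3.1), $y\le z+(y/a)^{1-1/\alpha}$, so $y$ is bounded. The integrand of (A.4) is then dominated by $C|w|^2\min(1,\varphi)$, with $C$ independent of $(\varepsilon,z)$. This is integrable because $q-1<\nu$. Hence $t^{-1}$ is bounded. ∎

Lemma 3 below gives a solution $t(\varepsilon,z)$ when $\varepsilon,z>0$. By Lemma 1 and dominated convergence, solutions also exist when either parameter is zero, and they are the corresponding limits. This includes (3.2).

Define $\Sigma^{\varepsilon,z}$ by (3.3), with $\varphi_\varepsilon$, $b_\varepsilon\,ds$ and $t(\varepsilon,z)$ in place of $\varphi$, $ds$ and $t$. The same domination gives $\Sigma^{\varepsilon,z}\to\Sigma$ as $z\to0$ and then $\varepsilon\to0$.

### A.2 A periodic model with independent sites

Fix $\varepsilon,z>0$. Let $\Psi(y)$ be the matrix whose rows are $\sqrt{g(k)}\,e^{-2\pi ik\cdot y}w(s(k))^T$, indexed by the integer points $k$ in the support of $g$. Its norm is bounded. For each $u$, take an independent sample $y_1,\dots,y_{m_u}$ of independent uniform points, and put

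$$T_u^\circ=\Big\{I+z^{-1}\sum_i\Psi(y_i)\Psi(y_i)^*\Big\}^{-1}.$$

**Lemma 2.** *Let $B=T_u^\circ$, or $B=T_u^\circ T_{u'}^\circ$ with $u\ne u'$. Then $EB$ is diagonal, and*

$$E\big\|\Psi(x)^*B\Psi(x)-E\Psi(x)^*B\Psi(x)\big\|_F^2\to0.$$

*Proof.* Translating all sites by $y$ modulo one preserves their law and conjugates $B$ by $\operatorname{diag}(e^{-2\pi ik\cdot y})$. So $EB$ is diagonal.

Fix an entry of $\Psi(x)^*B\Psi(x)$. Its Fourier coefficients in $x$ have the form

$$\hat B_h=\sum_kc_{k,h}B_{k,k+h},\qquad |c_{k,h}|\le C/m,$$

and $E\hat B_h=0$ for $h\ne0$. Each $\hat B_h$ is the trace of $B$ against a matrix of norm at most $C/m$. Replacing one site changes $B$ by a matrix of rank at most $2q$ and norm at most two. The Efron–Stein inequality gives $E|\hat B_h-E\hat B_h|^2\le C/m$.

Put $L=\log m$. There are $O(m/L)$ lags with $\langle h\rangle\le m/L^d$, so their total contribution is $O(1/L)$.

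For any other lag, let $r(h)$ count the $k$ for which both $k$ and $k+h$ lie in the support of $g$. By Cauchy–Schwarz, these lags contribute at most

$$Cm^{-2}\|B\|_F^2\max_hr(h)\le Cm^{-1}\max_hr(h).$$

It remains to show that $r(h)=o(m)$ uniformly. By (A.2), once all coordinates of a support point but one are fixed, the number of choices for the last is at most $CR$ divided by the absolute product of the fixed ones.

First count the $k$ with $|k_l|\ge\max(1,|h_l|)/L^d$ for every $l$. These lower bounds have product at least $m/L^{d+d^2}$, while $\prod_l|k_l|\le m$. Each $|k_l|$ is therefore within a factor $L^{d+d^2}$ of its lower bound. There are at most $CR(\log L)^{d-1}=o(m)$ such $k$.

For every other $k$, some $l$ has $1\le|k_l|<|h_l|/L^d$. The sum of $1/|k_l+h_l|$ over these values of $k_l$ is $O(L^{-d})$. Counting the support points $k+h$ gives at most $CRL^{d-2}L^{-d}=o(m)$ possibilities. ∎

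**Lemma 3.** *Equation (A.4) with $a=a_u$ has a solution $t$. Let $T_-$ be $T_u^\circ$ with $y_1$ omitted. In mean,*

$$\{zI+\Psi(y_1)^*T_-\Psi(y_1)\}^{-1}\to t.$$

*Moreover, the $(0,0)$ entries of $\Psi(x)^*T_u^\circ\Psi(x)$ and $\Psi(x)^*T_u^\circ T_{u'}^\circ\Psi(x)$ converge in mean to $\Sigma^{\varepsilon,z}_{uu}$ and $\Sigma^{\varepsilon,z}_{uu'}$.*

*Proof.* Write $\Psi_1=\Psi(y_1)$ and $t_m=(zI+E\Psi_1^*T_-\Psi_1)^{-1}$. These real symmetric matrices stay in a compact set of positive definite matrices. The Woodbury identity gives

$$I-ET_u^\circ=m_u\,E\big[T_-\Psi_1(zI+\Psi_1^*T_-\Psi_1)^{-1}\Psi_1^*\big].$$

Take the trace against any deterministic diagonal matrix with entries bounded by one. By Lemma 2 applied to $T_-$, replacing the middle inverse by $t_m$ costs $o(m)$, uniformly in that matrix.

Now $\Psi_1$ is independent of $T_-$, and $E\Psi_1t_m\Psi_1^*$ is diagonal with entries $g(k)\,w^Tt_mw$, where $w=w(s(k))$. Also, $T_--T_u^\circ$ has trace norm at most $q$. Therefore

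$$\sum_k\Big|(ET_u^\circ)_{kk}-\frac1{1+m_ug(k)\,w^Tt_mw}\Big|=o(m). \tag{A.5}$$

Insert this in the definition of $t_m$ and use (A.3). Every limit point of $t_m$ solves (A.4), so $t_m\to t$ by Lemma 1. The assertions follow from Lemma 2, (A.3), (A.5) and $E(T_u^\circ T_{u'}^\circ)=ET_u^\circ\,ET_{u'}^\circ$. ∎

### A.3 Transfer to Latin hypercubes

Let $K_1$ be the covariance matrix of the anchor vector of $Z_1$. Let $\mathcal T_u$ be generated by this vector plus independent $N(0,z)$ errors, drawn afresh for each $u$. Put $r_u=Z_1(x)-\mathbb E[Z_1(x)\mid\mathcal T_u]$.

**Lemma 4.** *The covariance matrix of $(r_u)$ converges in mean to $\Sigma^{\varepsilon,z}$. The $q\times q$ diagonal block of $(zI+K_1)^{-1}$ at a uniformly chosen anchor converges in mean to $t(\varepsilon,z)$.*

*Proof.* We first couple the LHD with the independent points $y_i$. On each axis, divide the $m_u$ intervals into consecutive groups of size comparable to $m^{\varepsilon/2}$. Within each group, match at random as many points as possible to distinct intervals. Then match the remaining points and intervals at random.

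The rule is symmetric in the labels and acts independently on the axes, so it produces independent uniform permutations. The binomial variance bound shows that $O(m^{1-\varepsilon/4})$ points are left over in expectation. All other points satisfy $|x_i-y_i|\le Cm^{\varepsilon/2-1}$.

Let $\psi_j(y)\in L^2(\mathbb R^d)$ have Fourier transform $s^j\sqrt g\,e^{-2\pi i\omega\cdot y}$. These vectors represent the variables $D^jZ_1(y)$ as integrals against a white noise $W$. By (A.2),

$$\|\psi_j(y)-\psi_j(y')\|\le Cm^{1-\varepsilon}|y-y'|.$$

Let $\psi_j^\circ(y)$ be the periodization of $\psi_j(y)$, restricted to the unit cube. Its Fourier coefficients form column $j$ of $\Psi(y)$.

Derivatives of order $b$ of $s^j\sqrt g$ are $O(m^{-1/2-b\varepsilon})$. Integration by parts bounds $\psi_j(y)$, at distance $r$ from $y$, by $C_bm^{1/2}(m^\varepsilon r)^{-b}$ for every $b$. Thus $\|\psi_j(y)-\psi_j^\circ(y)\|\to0$ for each interior $y$, and these norms are uniformly bounded.

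Let $M$ and $M^\circ$ be the operators with columns $\psi_j(x_i)$ and $\psi_j^\circ(y_i)$. The preceding estimates give

$$E\|M-M^\circ\|_F^2=o(m). \tag{A.6}$$

Both $T=(I+z^{-1}MM^*)^{-1}$ and $(zI+M^*M)^{-1}$ are Lipschitz functions of $M$ in $\|\cdot\|_F$. This follows from the resolvent identity and $\|M(zI+M^*M)^{-1}\|\le1/(2\sqrt z)$.

We have $K_1=M^*M$, and the first diagonal block of $(zI+M^{\circ*}M^\circ)^{-1}$ is the inverse displayed in Lemma 3. So (A.6) proves the second assertion.

The variance of $r_u$ and the covariance of $r_u,r_{u'}$ equal $\langle\psi_0(x),B\psi_0(x)\rangle$, with $B=T_u$ and $B=T_uT_{u'}$ respectively. Replacing $\psi_0$ by $\psi_0^\circ$ costs $o(1)$ in mean. Since $\int\psi_0^\circ(y)\psi_0^\circ(y)^*dy\preceq(C/m)I$, replacing $B$ by its periodic counterpart $B^\circ$ then costs at most $Cm^{-1/2}E\|B-B^\circ\|_F=o(1)$. Lemma 3 completes the proof. ∎

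### A.4 An upper bound for the kriging variance

Let $K$ be the covariance matrix of the anchor vector of $Z/\sqrt{v_m}$.

**Lemma 5.** *We have $\sigma_u^2/v_m\le\Sigma_{uu}+o_P(1)$. If $q=1$, then also $m_u^{-1}\operatorname{tr}(zI+K)^{-1}\to t(0,z)$ in probability, for $0<z\le1$.*

*Proof.* For positive semidefinite $B$, put $\ell(B)=\log\det(I+B/z)$. This function is increasing and subadditive, and $\ell(B)\le\operatorname{tr}B/z$. We claim that, for fixed $z$ and uniformly in the anchors,

$$\lim_{\varepsilon\to0}\limsup_m\ m^{-1}\ell(K-K_1)=0. \tag{A.7}$$

By Fischer's determinant inequality, we may treat each derivative order $j$ separately. Its spectral density is $s^{2j}(F-g)$. Split this density at $\langle\omega\rangle=\delta R$, where $\delta<1$. By the trace bound, (A.1) and the volume formula behind (A.3), the upper part contributes at most

$$\frac{m_u}z\Big\{\int_\delta^\infty s^{2j}(\varphi-b_\varepsilon\varphi_\varepsilon)\,ds+o(1)\Big\}.$$

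For the lower part, let $\hat b(\omega)=\sum_ib_ie^{2\pi i\omega\cdot x_i}$. On $k+[0,1)^d$, Taylor's formula and Cauchy–Schwarz give

$$|\hat b(\omega)|^2\le e^d\sum_\gamma|\partial^\gamma\hat b(k)|^2/\gamma!.$$

Here $\partial^\gamma\hat b(k)$ is the inner product of $(b_i)$ with a vector of squared norm at most $m_u(2\pi)^{2|\gamma|}$. The lower part is thus dominated by a sum of rank-one matrices. Since $\log(1+y)\le Cy^{1/(2\alpha)}$, it contributes at most

$$\sum_{\langle k\rangle\le2^d\delta R}\ \sum_\gamma\log\Big\{1+C\Big(\frac R{\langle k\rangle}\Big)^{\alpha}\frac{(2\pi)^{2|\gamma|}}{\gamma!}\Big\}\le C\sum_{\langle k\rangle\le2^d\delta R}\Big(\frac R{\langle k\rangle}\Big)^{1/2}\le Cm\sqrt\delta,$$

with $C$ independent of $\varepsilon$ and $\delta$. Letting $\varepsilon\to0$ and then $\delta\to0$ proves (A.7).

The matrix $\Delta=(zI+K_1)^{-1}-(zI+K)^{-1}$ is positive semidefinite. The inequality $y/(1+y)\le\log(1+y)$ gives $\operatorname{tr}\Delta\le\ell(K-K_1)/z$. Together with Lemma 4 and (A.7), this proves the second assertion.

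For the first assertion, start with a labelled LHD and take $x$ uniform in block 1. In (B) and (C), take $x=x_1$. For each axis $l$, exchange entry 1 of its permutation with an independent uniformly chosen entry $J_l$. Put $\mathcal I=\{1,J_1,\dots,J_d\}$, and in (B) and (C) redraw the anchors with labels in $\mathcal I$.

Each new permutation is uniform and independent of $J_l$, and the old first entry is its value at $J_l$. The new LHD is therefore independent of $x$, as required in the definition of $\sigma_u^2$. It retains all the old anchors with labels outside $\mathcal I$.

Given the anchor vector at these retained sites, the variance of $Z(x_1)/\sqrt{v_m}$ is at most the first diagonal entry of

$$\big[\{(zI+K)^{-1}\}_{\mathcal I\mathcal I}\big]^{-1},$$

where $K$ refers to the old design. Indeed, this entry is the conditional variance after independent noise has been added to every variable.

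The labels in $\mathcal I$ are distinct with probability tending to one. By exchangeability and Lemma 4, the diagonal blocks of $\{(zI+K_1)^{-1}\}_{\mathcal I\mathcal I}$ tend to $t(\varepsilon,z)$. The other blocks tend to zero, because $\|(zI+K_1)^{-1}\|_F^2=O(m)$. Also, $E\operatorname{tr}\Delta_{\mathcal I\mathcal I}\le(d+1)E\operatorname{tr}\Delta/m_u$.

Let $m\to\infty$, then $\varepsilon\to0$, then $z\to0$. The conditional variance is at most $\{t(0,0)^{-1}\}_{00}+o_P(1)=\Sigma_{uu}+o_P(1)$. This finishes (B) and (C). In (A), $\alpha<3$, and so

$$\operatorname{Var}\{Z(x)-Z(x_1)\}\le C\int\langle\omega\rangle^{-\alpha}\min(1,|\omega|^2/m^2)\,d\omega=O(m^{1-\alpha})=o(v_m).\qquad∎$$

### A.5 The information in a block

**Lemma 6.** *For each subsample there is a $\sigma$-field $\mathcal G$, generated by variables jointly Gaussian with the fields, that contains $\mathcal T$, $\sigma(Z_0)$ and the responses in the subsample, and satisfies*

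$$E\big[\operatorname{Var}\{Z_1(x)\mid\mathcal T\}-\operatorname{Var}\{Z_1(x)\mid\mathcal G\}\big]\le C_\varepsilon z+o(1),$$

*where $C_\varepsilon$ does not depend on $z$.*

*Proof.* By Plancherel's theorem, $\int_{[0,1]^d}\psi_0(y)\psi_0(y)^*dy\preceq(\sup g)I$. Suppose that further observations lower the conditional covariance of $W$ by an operator of trace $r$, which we call their *cost*. They then lower the integrated variance of $Z_1$ by at most $C_\varepsilon r/m$. It suffices to construct $\mathcal G$ at expected cost $Czm+o(m)$, with $C$ independent of $z$.

*Step 1: Remove the noise.* Reveal the anchor vector of $Z_1$ exactly, and reveal $Z_0$. The cost is at most $z\operatorname{tr}(zI+K_1)^{-1}$, whose mean is at most $Czm+o(m)$ by Lemmas 1 and 4. In (B), reveal $Z_2$ at no cost, and the proof is complete. From now on assume (A) or (C), so that $q>\nu$.

*Step 2: Crowded blocks.* Put $\varrho=1/\log m$. Call a selected block *crowded* if another selected block is within $2/m_u$ of it in one coordinate and within $2\varrho$ in a second coordinate. A given block is crowded with probability $O(\varrho)$.

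The field $Z_1$ is band-limited and hence smooth. Let $Z_{1,i}$ be its Taylor polynomial at $x_i$ of a fixed degree $Q\ge dq$, chosen below. Reveal $Z_{1,i}$ for each crowded block. Each scalar observation costs at most one, so the expected cost is $o(m)$.

*Step 3: Collect the remaining local variation.* Put

$$\chi_i(y)=\prod_l\chi\{m_u(y_l-x_{il})\},\qquad \tilde\chi_i=\chi_i\prod_{i'<i}(1-\chi_{i'}).$$

The $\tilde\chi_i$ sum to one on every selected block. Their supports have bounded overlap, by the Latin property.

Let $\Gamma$ consist of the multi-indices $\gamma$ with $|\gamma|\le Q$, except for $(j,\dots,j)$ with $j<q$. For $\gamma\in\Gamma$ define a cutoff $\chi_{i,\gamma}$ as follows. If all entries of $\gamma$ are equal, take $\chi_{i,\gamma}=\chi_i$. Otherwise, fix a coordinate $k$ where $\gamma_k$ is largest, and take

$$\chi_{i,\gamma}(y)=\chi\{m_u(y_k-x_{ik})\}\prod_{l\ne k}\chi\{(y_l-x_{il})/\varrho\}.$$

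If block $i$ is not crowded, each of its cutoffs equals one on that block and vanishes on every other selected block. No other $\chi_{i'}$ meets that block. Define

$$V(y)=\sum_i\tilde\chi_i(y)\{Z_1(y)-Z_{1,i}(y)\}+\sum_{i\text{ not crowded}}\ \sum_{\gamma\in\Gamma}\frac{\partial^\gamma Z_1(x_i)}{\gamma!}(y-x_i)^\gamma\chi_{i,\gamma}(y).$$

On a block that is not crowded, $Z_1-V$ consists of the Taylor terms of orders $(j,\dots,j)$ with $j<q$. On a crowded block, it equals $\sum_{i\text{ crowded}}\tilde\chi_iZ_{1,i}$. In both cases it has already been revealed.

Now reveal the field $Z_2+V$, and let $\mathcal G$ be the resulting $\sigma$-field. The identity

$$Z/\sqrt{v_m}=Z_0+(Z_2+V)+(Z_1-V)$$

shows that $\mathcal G$ determines $Z$ on every selected block.

*Step 4: The cost of revealing $Z_2+V$.* The Cameron–Martin norm of $Z_2$ satisfies

$$\|V\|_*^2=\int\frac{|\hat V|^2}{g_2}\le C\Big\{v_m\int\langle\omega\rangle^\alpha|\hat V|^2+m\int V^2\Big\}.$$

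Write $V=\Lambda W$, where $\Lambda$ is linear. After Steps 1 and 2, the conditional covariance of $W$ is a projection $\Pi$. Observing $Z_2+V$ changes it to $\Pi(I+\Pi\Lambda^*\Lambda\Pi)^{-1}\Pi$. The cost is therefore at most $\|\Lambda\|_F^2$, which is the mean of $\|V\|_*^2$.

We estimate separately the sum of Taylor remainders and the sum belonging to each $\gamma$. Within one such sum, the supports have bounded overlap and common widths of order $\delta_1,\dots,\delta_d$. A number $e\in\{1,d\}$ of these widths equal $1/m_u$, and the others equal $\varrho$.

Suppose every summand has pointwise variance at most $b$. Suppose the same holds after applying $\prod_l(\delta_l\partial_l)^{n_l}$ with all $n_l\le\lceil\alpha\rceil$. We have

$$\langle\omega\rangle^\alpha\le\prod_l\delta_l^{-\alpha}\big(1+|\delta_l\omega_l|^{2\lceil\alpha\rceil}\big).$$

By Plancherel's theorem and bounded overlap, the sum has mean squared $\|\cdot\|_*$ norm at most

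$$Cmb\Big\{v_m\prod_l\delta_l^{1-\alpha}+m\prod_l\delta_l\Big\}\le b\,m^{1+2\nu(e-1)+o(1)}. \tag{A.8}$$

There are three cases, and (A.2) gives $b$ in each.

- If the entries of $\gamma$ are not all equal, then $e=1$. On the support of $g$, $|\omega^\gamma|\le m^{\gamma_k-\varepsilon}$. The monomial contributes a factor $O(m^{-\gamma_k})$, so $b=O(m^{-2\varepsilon})$.
- If $\gamma=(j,\dots,j)$ with $j\ge q>\nu$, then $e=d$ and $|\omega^\gamma|\le m^j$. The monomial contributes $O(m^{-jd})$, so $b=O(m^{-2j(d-1)})$.
- For the remainders, $e=d$ and $b=O(m^{-2\varepsilon(Q+1)})$. Choose $Q$ with $\varepsilon(Q+1)>\nu(d-1)$.

In each case (A.8) is $o(m)$. The number of sums is fixed, so the cost is $o(m)$. ∎

### A.6 Completion of the proof

Let $\|\cdot\|$ now denote the $L^2$ norm given $x$ and the sites. Put $e_u=(Z(x)-\mu_u)/\sqrt{v_m}$. Let $e_u'$ and $r_u'$ be the residuals of $Z(x)/\sqrt{v_m}$ and $Z_1(x)$ given $\mathcal G_u$.

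Since $Z_0$ is $\mathcal G_u$-measurable, $\|e_u'-r_u'\|^2\le\operatorname{Var}Z_2(x)\le C\varepsilon$, with $C$ independent of $\varepsilon$ and $z$. Lemma 6 gives $E\|r_u-r_u'\|^2\le C_\varepsilon z+o(1)$. Since $\mathcal G_u$ contains the responses in the subsample,

$$\|e_u-e_u'\|^2=\sigma_u^2/v_m-\|e_u'\|^2. \tag{A.9}$$

Let $m\to\infty$, then $z\to0$, then $\varepsilon\to0$. By Lemma 4 and the first two bounds, the covariance matrix of $(e_u')$ tends to $\Sigma$ in probability. By Lemma 5, the nonnegative quantity (A.9) tends to zero in probability. The vector $(e_u)$ does not depend on $\varepsilon$ or $z$, so (3.3) follows.

When $q=1$, equations (3.1) and (3.2) give $t=a^{\alpha-1}$, so $P_u=a_u^\alpha$. Formula (3.4) follows from (3.1) and

$$\frac{b\varphi}{1+b\varphi}-\frac{b'\varphi}{1+b'\varphi}=\frac{(b-b')\varphi}{(1+b\varphi)(1+b'\varphi)},$$

with the case $b=b'$ obtained by continuity. ∎

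## Appendix B. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* By Theorem 1, $\sigma_u^2/(\tau v_m)\to1$ in probability. Jointly in $u$,

$$(Y(x)-\mu_u)/\sqrt{\tau v_m}\ \Rightarrow\ \sqrt\rho\,N_0+\sqrt{1-\rho}\,N_u.$$

The average of these limits has variance $\kappa_U<1$. This proves (i) and the assertion for the first interval in (3.5).

Their sample variance is distributed as $(1-\rho)\chi^2_{U-1}/(U-1)$ and is independent of their average. Since $\kappa_U/(1-\rho)=\rho/(1-\rho)+1/U$, the assertion for the second interval follows.

The mixture distribution function at $Y(x)$ equals $U^{-1}\sum_u\Phi\{(Y(x)-\mu_u)/\sigma_u\}$. Its limit is strictly increasing in $N_0$ and so has a continuous law. This gives the first formula in (ii). As $U\to\infty$, that limit converges almost surely to $\Phi\big(N_0\sqrt{\rho/(2-\rho)}\big)$, which gives the second. ∎

*Proof of Theorem 3.* (i) By normality, the best predictor has the form $\sum_ub_u\mu_u$. With $B=\sum_ub_u$, its error is $(1-B)Z(x)+\sqrt{v_m}\sum_ub_ue_u$.

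We have $\operatorname{Cov}\{Z(x),e_u\}=\sigma_u^2/\sqrt{v_m}\to0$ in probability, and $\Sigma$ is positive definite. Uniformly in $b$, the mean squared error is therefore

$$\{1+o_P(1)\}\big\{(1-B)^2\operatorname{Var}Z(x)+v_m\,b^T\Sigma b\big\}.$$

Now $b^T\Sigma b\ge B^2\tau\kappa_U$, with equality for equal weights. Minimizing over $B$ proves (i).

(ii) Choose $k$ distinct ratios with $a_j^\alpha\in[1/2,1]$. Partial fractions give weights satisfying

$$\sum_j\frac{b_j}{1+a_j^\alpha y}=\prod_j\frac1{1+a_j^\alpha y}.$$

Setting $y=0$ shows that they sum to one. Average $J$ subsamples at each ratio and combine the averages with these weights. By (3.3), the limit of the normalized mean squared error is

$$\frac12\int\varphi\prod_j(1+a_j^\alpha\varphi)^{-2}\,ds+O(1/J).$$

The integral tends to zero as $k\to\infty$, by dominated convergence. Choose $k$ and then $J$.

(iii) By (3.4), the limiting covariance of the $k$ averages has entries $1/(a_j+a_l)+\mathbf 1_{j=l}/(2a_jJ)$. Put $\Lambda=2\sum_ja_j$. Comparing residues gives

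$$\prod_l\frac{y-a_l}{y+a_l}=1-\sum_j\frac{\Lambda b_j}{y+a_j}.$$

Expansion at infinity shows that $\sum_jb_j=1$. Setting $y=a_l$ gives $\sum_jb_j/(a_j+a_l)=1/\Lambda$. The stated formula follows. ∎

## Appendix C. Proof of Theorem 4

Fix a subsample, of size $N$. Write $\xi=(\beta,\sigma^2,\theta)$, with true value $\xi_0$, and let $c_\xi$ be the constant in (2.1). On the parameter box, $\log f_\xi(\omega)$ is Lipschitz in $\xi$, uniformly in $\omega$. Hence the standard deviations $\|\cdot\|_\xi$ of linear functionals of $Z$ are uniformly equivalent norms. Linear functions on the cube have smooth compactly supported extensions, so they belong to the reproducing kernel Hilbert space $\mathcal H$ of $Z$ on the cube.

*Step 1: The predictor.* Let $L_\xi$ be the error functional of simple kriging at $x$ under $f_\xi$. Fix $\xi$, and let $L_*$ be the error functional under $f_\xi+f_{\xi_0}$. This density satisfies (2.1) with constant $c_\xi+c$. Apply Theorem 1 to all three densities. By orthogonality of kriging errors,

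$$\|L_*-L_\xi\|_\xi^2+\|L_*-L_{\xi_0}\|_{\xi_0}^2=\big(\|L_*\|_\xi^2+\|L_*\|_{\xi_0}^2\big)-\|L_\xi\|_\xi^2-\|L_{\xi_0}\|_{\xi_0}^2=o_P(v_m).$$

Thus $\|L_\xi-L_{\xi_0}\|_{\xi_0}=o_P(v_m^{1/2})$ for each $\xi$.

The functional $G=L_\xi-L_{\xi'}$ involves only observed sites. Orthogonality gives $\|G\|_\xi^2=\langle G,L_{\xi'}\rangle_{\xi'}-\langle G,L_{\xi'}\rangle_\xi$, and hence

$$\|L_\xi-L_{\xi'}\|_{\xi_0}\le C|\xi-\xi'|\,\sigma_u.$$

The preceding convergence is therefore uniform in $\xi$.

Given the sites and $x$, $(L_\xi-L_{\xi_0})Z/\sigma_u$ is a centered Gaussian process on the box. Its canonical metric is at most $C|\xi-\xi'|$, and its largest standard deviation $\delta$ tends to zero in probability. Dudley's entropy bound shows that its expected absolute supremum is at most $C\delta\{\log(2+1/\delta)\}^{1/2}$. Thus

$$\sup_\xi|(L_\xi-L_{\xi_0})Z|=o_P(v_m^{1/2}).$$

For a fixed linear function $h$, let $h_N$ be its kriging interpolant under $\xi_0$. Then

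$$|L_\xi h|\le\sigma_u\|h-h_N\|_{\mathcal H}+\|L_\xi-L_{\xi_0}\|_{\xi_0}\|h\|_{\mathcal H}.$$

The sites become dense in probability and the kernel is continuous, so $\|h-h_N\|_{\mathcal H}\to0$ in probability. Since $\hat\beta$ is bounded, the estimated trend also contributes $o_P(v_m^{1/2})$. This proves the assertion about $\hat\mu_u$.

*Step 2: The variance.* By Theorem 1 and the Lipschitz property, $\|L_\xi\|_\xi^2/\sigma_u^2\to c_\xi/c$ in probability, uniformly in $\xi$. It remains to prove that $c_{\hat\xi}\to c$.

Let $K_\xi$ be the covariance matrix at the anchors under $\xi$, divided by the true $v_m$. Fix $z>0$ with $zc/c_\xi\le1$ throughout the box. By Lemma 5, rescaling and (3.1), $m_u^{-1}\operatorname{tr}(zI+K_\xi)^{-1}$ converges in probability to the solution $t$ of

$$zt+a_u^{-1}(a_ut\,c_\xi/c)^{1/\alpha}=1.$$

The convergence is uniform in $\xi$, by the Lipschitz property, and the limit is strictly decreasing in $c_\xi$.

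Let $\lambda_i$ be the eigenvalues of $K_{\xi_0}^{-1}K_\xi$. They are bounded away from zero and infinity. Write $K_\xi-K_{\xi_0}=K_\xi^{1/2}BK_{\xi_0}^{1/2}$, where $B$ has singular values $|\lambda_i^{1/2}-\lambda_i^{-1/2}|$. The resolvent identity gives

$$\big|\operatorname{tr}(zI+K_\xi)^{-1}-\operatorname{tr}(zI+K_{\xi_0})^{-1}\big|^2\le Cm\sum_i(\lambda_i-1)^2.$$

Fix $\delta>0$. With probability tending to one, it follows that $\sum_i(\lambda_i-1)^2\ge m/C_\delta$ for all $\xi$ in $\Xi_\delta=\{\xi:|c_\xi-c|\ge\delta\}$.

Hellinger affinity can only increase when observations are discarded, or when the means of two normal laws are made equal. On the event above, the affinity between the laws of the subsample under $\xi\in\Xi_\delta$ and under $\xi_0$ is thus at most

$$\prod_i\Big(\frac{2\sqrt{\lambda_i}}{1+\lambda_i}\Big)^{1/2}\le e^{-m/C_\delta'}.$$

By Markov's inequality, the log-likelihood at such a $\xi$ is at least that at $\xi_0$ minus one with probability at most $e^{1/2-m/C_\delta'}$.

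Finally, the derivatives of the subsample covariance matrix are bounded above and below by constant multiples of that matrix, and the trends have bounded $\mathcal H$ norm. The gradient of the log-likelihood is therefore at most $C(N+\chi_N^2)=O_P(N)$ throughout the box. If $\hat\xi\in\Xi_\delta$, then with probability tending to one some point of an $N^{-2}$-net of $\Xi_\delta$ has log-likelihood at least that at $\xi_0$ minus one. The net has $N^{O(1)}=e^{o(m)}$ points, so a union bound gives $P(\hat\xi\in\Xi_\delta)\to0$.

This proves the assertion about $\hat\sigma_u^2$. The remaining statements follow from Slutsky's lemma. ∎

## References

Bachoc, F., Durrande, N., Rullière, D. and Chevalier, C. (2017). Properties and comparison of some Kriging sub-model aggregation methods. arXiv:1707.05708.

Bai, Z. and Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. *Statistica Sinica*, **18**, 425–442.

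Cheng, C. and Montanari, A. (2024). Dimension free ridge regression. *The Annals of Statistics*, **52**.

He, L. and Hung, Y. (2022). Gaussian process prediction using design-based subsampling. *Statistica Sinica*, doi:10.5705/ss.202019.0376.

LeJeune, D., Javadi, H. and Baraniuk, R. G. (2020). The implicit regularization of ordinary least squares ensembles. In *Proceedings of the 23rd International Conference on Artificial Intelligence and Statistics*.

Marčenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Mathematics of the USSR-Sbornik*, **1**, 457–483.

McKay, M. D., Beckman, R. J. and Conover, W. J. (1979). A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. *Technometrics*, **21**, 239–245.

Misiakiewicz, T. and Saeed, B. (2024). A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.

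Patil, P., Du, J.-H. and Kuchibhotla, A. K. (2023). Bagging in overparameterized learning: risk characterization and risk monotonization. *Journal of Machine Learning Research*, **24**.

Putter, H. and Young, G. A. (2001). On the effect of covariance function estimation on the accuracy of kriging predictors. *Bernoulli*, **7**, 421–438.

Rios, N. and Lee, B. S. (2026). REX-SUB: a scalable subsampling strategy for modeling large spatial datasets. arXiv:2605.16075.

Rullière, D., Durrande, N., Bachoc, F. and Chevalier, C. (2018). Nested Kriging predictions for datasets with a large number of observations. *Statistics and Computing*, **28**, 849–867.

Sollich, P. and Halees, A. (2002). Learning curves for Gaussian process regression: approximations and bounds. *Neural Computation*, **14**, 1393–1428.

Sollich, P. and Krogh, A. (1996). Learning with ensembles: how overfitting can be useful. In *Advances in Neural Information Processing Systems*, **8**.

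Stein, M. L. (1999). *Interpolation of Spatial Data: Some Theory for Kriging*. Springer, New York.

Sun, F., Gramacy, R. B., Haaland, B., Lawrence, E. and Walker, A. (2019). Emulating satellite drag from large simulation experiments. *SIAM/ASA Journal on Uncertainty Quantification*, **7**, 720–759.

Zhao, Y., Amemiya, Y. and Hung, Y. (2018). Efficient Gaussian process modeling using experimental design-based subagging. *Statistica Sinica*, **28**, 1459–1479.

Zhu, Z. and Stein, M. L. (2006). Spatial sampling design for prediction with estimated parameters. *Journal of Agricultural, Biological, and Environmental Statistics*, **11**, 24–44.
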